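# Algebraic connectivity and the limits of robust synchronization on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Lohe model on the $n$-sphere, $n\ge2$, sufficiently small frequencies cannot stabilize a dispersed equilibrium, that is, one contained in no open hemisphere. The known frequency bound sums over all $N$ agents and ignores how well the network is connected. We ask how far it can be improved to a bound on each agent in terms of the algebraic connectivity $\lambda$, in the worst case over connected weighted graphs. For $n\ge3$ the answer is $\Theta(\lambda/\log N)$. The logarithm is needed even on complete graphs with nonuniform gains. There, frequencies of size $O(\lambda/\log N)$ can turn a saddle with growth rate of order $\lambda$ into an exponentially stable equilibrium without moving it. For $n=2$ the answer lies between $c\lambda/(N\log N)$ and $C\lambda/N$. The loss of robustness with swarm size is therefore polynomial on the 2-sphere and logarithmic on every higher sphere.

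## I. INTRODUCTION

Robots that align their pointing directions perform synchronization on a sphere. The Lohe model [2] is a simple protocol for this task. When the agents have no drift and $n\ge2$, it synchronizes almost globally on $\mathcal S^n$ over every connected undirected network [3]. Markdahl, Proverbio, and Goncalves [1] gave each agent its own frequency matrix $\Omega_i$. They showed that all dispersed equilibria remain exponentially unstable if

$$\Big(\sum_i\|\Omega_i\|^2\Big)^{1/2}<\tfrac K{n+1}\big(n-1-\cos\tfrac\pi N\big)\big(1-\cos\tfrac\pi N\big),\tag{1}$$

where $K$ is the smallest gain on an edge.

A designer would like two improvements. The left side of (1) should be a tolerance on each robot, and the right side should reward good connectivity. The natural target is $\max_i\|\Omega_i\|\le c\lambda$, where $\lambda$ is the algebraic connectivity. The proof in [1] points the same way: the frequencies perturb the linearization by a block diagonal matrix, whose induced norm is at most $\max_i\|\Omega_i\|$.

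We give two constructions which show that this target cannot be reached, and we prove bounds that match or nearly match them. The table lists the largest frequencies for which dispersed equilibria are exponentially unstable on all connected weighted graphs.

| Size of the frequencies | $n\ge3$ | $n=2$ |
|---|---|---|
| maximum over at most $N$ agents | $\Theta(\lambda/\log N)$ | between $c\lambda/(N\log N)$ and $C\lambda/N$ |
| $\ell^p$ norm, $2\le p<\infty$, uniformly in $N$ | $\Theta(\lambda/p)$ | no positive multiple of $\lambda$ |

The bound (1) is weaker for $n=2$ than for $n\ge3$. Measured against $\lambda$, a gap between these cases is a property of the model itself.

### A. Literature review

For the Kuramoto model, phase locking is classically obtained by comparing the $\ell^2$ norm of the frequencies with $\lambda$ [4]. On spheres, the closest result besides [1] is due to McRae and Boumal [5]. For $n\ge3$ they exclude spurious local optima under symmetric perturbations of the coupling of norm at most $c\lambda/\sqrt N$, and they note that the tolerance for $n=2$ might be much worse. Their perturbations preserve the gradient structure, which heterogeneous frequencies destroy. Qualitative robustness results for isolated saddles are given in [6], and robust instability radii of linear networks are studied in [7]. Nonsymmetric gains can create attractors other than consensus in a discrete-time model [8]. All gains here are symmetric.

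Several ideas below are borrowed.

- Kahan showed that a skew perturbation can shift the real parts of the eigenvalues of a Hermitian matrix by its norm times the logarithm of the dimension [9], [10]. Our first construction produces this effect under the constraints of the Lohe model, with positive gains and a perturbation that acts on each agent separately. It uses potentials with one-sided Fourier series, as in [12].
- The second construction uses the six neutral variations of the identity map of $\mathcal S^2$ [14], spherical designs [16], and stabilization by rotation [13].
- The instability bounds start from the trace test of [3], [1]. We combine it with Matsaev's inequality [11], with cut-off variations as for harmonic maps [15], and with the level set method of De Giorgi and Stampacchia [18].

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Matrices have the inner product $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, with norm $\|\cdot\|_F$. The Schatten norm $\|X\|_{(q)}$ is the $\ell^q$ norm of the singular values. For $x\in\mathcal S^n$ let $P_x=I-xx^\top$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

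A *network* is a connected undirected graph on $N\ge2$ agents, with gains $k_{ij}=k_{ji}>0$ on edges and $k_{ij}=0$ otherwise. The *degree* of agent $i$ is $\sum_{j\ne i}k_{ij}$. The *algebraic connectivity* $\lambda$ is the second smallest eigenvalue of the weighted Laplacian. Thus, for scalar or vector valued $f$ with mean $\bar f$,

$$\sum_{\{i,j\}}k_{ij}\|f_i-f_j\|^2\ge\lambda\sum_i\|f_i-\bar f\|^2.\tag{2}$$

### A. The Lohe model

The heterogeneous Lohe model is

$$\dot x_i=\Omega_ix_i+P_i\sum_jk_{ij}x_j,\qquad x_i\in\mathcal S^n,\tag{3}$$

where $P_i=P_{x_i}$ and $\Omega_i^\top=-\Omega_i$. Put $\|\Omega\|_p=(\sum_i\|\Omega_i\|^p)^{1/p}$ and $\|\Omega\|_\infty=\max_i\|\Omega_i\|$.

Let $c_{ij}=\langle x_i,x_j\rangle$. At an equilibrium, the linearization acts on tangent vectors $v_i\perp x_i$ as $A=B+S$, where

$$(Bv)_i=\sum_jk_{ij}(P_iv_j-c_{ij}v_i),\qquad (Sv)_i=P_i\Omega_iv_i.\tag{4}$$

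Here $B$ is symmetric and $S$ is skew-symmetric. A self-gain $k_{ii}$ changes neither (3) nor (4), so we include one when convenient.

**Definition 1.** An equilibrium is *exponentially unstable* if $A$ has an eigenvalue with positive real part. It is *exponentially stable* if $A$ is Hurwitz, that is, if all eigenvalues have negative real part.

### B. Notions of dispersion and robustness

**Definition 2.** A configuration is *dispersed* if no open hemisphere contains all agents. It is *balanced* if $\sum_ix_i=0$.

Every balanced configuration is dispersed.

**Definition 3.** The *margin* $\rho_{n,p}(N)$ is the infimum of $\|\Omega\|_p/\lambda$ over all systems (3) on $\mathcal S^n$ that have at most $N$ agents and a dispersed equilibrium that is not exponentially unstable.

## III. MAIN RESULTS

Each theorem is followed by a sketch. Complete proofs are in the Appendix.

**Theorem 4.** *Let $n\ge2$ and let $N_*$ exceed an absolute constant. There is a system (3) on a complete graph with $N\in[N_*/2,N_*]$ agents such that*

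$$k_{ij}\ge\frac1{20N},\qquad\sum_{j\ne i}k_{ij}\le8,\qquad\|\Omega\|_\infty\le\frac{20}{\log N},$$

*and which has an exponentially stable balanced equilibrium. In particular $\lambda\ge1/20$. For $\Omega=0$, the same configuration is an equilibrium whose linearization has an eigenvalue of at least $1/5$.*

*Proof sketch:* Place copies of one network at the vertices of a regular polygon on a great circle. The unstable part of the linearization becomes a circulant matrix plus a diagonal potential. The gains set the real part of the potential and the frequencies set its imaginary part. We use the potential $-\varepsilon\log(1-rz)$, $|z|=1$, whose real part reaches $1$ while its imaginary part is $O(\varepsilon)$. It shifts Fourier modes in one direction only, and so carries them out of the band where the circulant amplifies them. ∎

**Theorem 5.** *Let $n=2$ and let $N_*$ exceed an absolute constant. There is a system (3) with $N\in[cN_*,N_*]$ agents and degrees at most $2$ such that*

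$$\lambda\ge c/N,\qquad\|\Omega\|_\infty\le C/N^2,$$

*and which has an exponentially stable balanced equilibrium.*

*Proof sketch:* Spread the agents over the sphere and concentrate the gains on nearby pairs. Six eigenvalues of $B$ are $O(N^{-2})$, and the others are below $-c/N$. A slight change of the gains and an uneven density of agents make the trace on the six slow modes negative. Frequencies of size $O(N^{-2})$ then mix these modes so that all of them decay. ∎

**Theorem 6.** *Consider any network and let $2\le p<\infty$.*

*(i) Let $n\ge3$ and $\|\Omega\|_p\le10^{-4}\lambda/p$. For every equilibrium that is not exponentially unstable, there is a $u\in\mathcal S^n$ with $\langle x_i,u\rangle\ge13/16$ for all $i$. In particular, every dispersed equilibrium is exponentially unstable.*

*(ii) There is an absolute $c>0$ such that, if $n=2$ and $\|\Omega\|_p\le c\lambda/(pN)$, every dispersed equilibrium is exponentially unstable.*

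*Proof sketch:* If $A$ has no unstable eigenvalue, the positive part of $B$ is controlled by $p\|\Omega\|_p$. For (i), we test $B$ on variations that vanish in a cap and let the cap grow. For (ii), we add to the trace test a variation that detects the gaps between the agents. ∎

**Corollary 7.** *For $n\ge3$, $2\le p<\infty$ and all large $N$,*

$$\frac c{\log N}\le\rho_{n,\infty}(N)\le\frac C{\log N},\qquad\frac cp\le\inf_{N'}\rho_{n,p}(N')\le\frac Cp,$$

$$\frac c{N\log N}\le\rho_{2,\infty}(N)\le\frac CN,\qquad\rho_{2,p}(N)\le CN^{1/p-1}.$$

*Proof:* We use $\|\Omega\|_p\le N^{1/p}\|\Omega\|_\infty$. The lower bounds follow from Theorem 6, with $p=\log N$ for the maximum norm. The upper bounds follow from Theorems 4 and 5. For the bound $C/p$, take $N_*$ in Theorem 4 to be the larger of $\exp p$ and a large constant. ∎

**Remark 8.** The key step of [1] bounds the difference between the spectral abscissas of $A$ and $B$ by a norm of $A-B$. Kahan's theorem [9] gives this for the Frobenius norm. Theorem 4 shows that it fails for the induced norm, with any constant, even among linearizations of (3). Neither construction contradicts (1). Since $\lambda\ge2K(1-\cos\frac\pi N)$ [17], Theorem 6 with $p=2$ recovers (1) up to an absolute factor.

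**Remark 9.** The frequencies in Theorem 4 are too weak to break up a cohesive swarm. If all inner products are at least $1/2$ and $c_{ij}=1/2$, then

$$\dot c_{ij}\ge\sum_l\big[k_{il}(c_{jl}-\tfrac12c_{il})+k_{jl}(c_{il}-\tfrac12c_{jl})\big]-2\|\Omega\|_\infty\ge\tfrac1{40}-2\|\Omega\|_\infty,$$

which is positive for large $N$. The balanced attractor thus coexists with a forward invariant neighborhood of the synchronized states.

## IV. FUTURE WORK

A factor $\log N$ separates our bounds on $\rho_{2,\infty}$. Both constructions use tuned gains, and we do not determine the margins for unweighted graphs. We also give no estimate of the regions of attraction of the stabilized equilibria, which may be very small. Such estimates are needed to judge their practical importance.

## APPENDIX

Sections A and B prove Theorem 4, Sections C and D prove Theorem 5, and Sections E to G prove Theorem 6. Notation is local to each of the three proofs.

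### A. A nearly symmetric Hurwitz matrix

**Lemma 10.** *Let $\delta>0$ be small and $\varepsilon=1/\log(1/\delta)$. There is a complete graph on $\nu=(1+o(1))\delta^{-7}$ nodes, with gains $g_{ab}\ge1/(5\nu)$, degrees at most $3$ and Laplacian $L_0$, for which*

$$-L_0+\operatorname{diag}(d_a+\mathrm i\omega_a)$$

*is Hurwitz for some $d_a\in[\frac15,2]$ and some real $\omega_a$, not all equal, with $|\omega_a|\le\pi\varepsilon/2$.*

*Proof:* All $o(1)$ terms are uniform as $\delta\to0$. Let $r=1-\delta$, $m=\lceil\delta^{-3}\rceil$ and $z_j=\exp(2\pi\mathrm ij/m)$ for $j\in\mathbb Z_m$. For $|z|=1$ define

$$\Psi_r(z)=\frac{1-r^2}{|1-rz|^2}=\sum_{l\in\mathbb Z}r^{|l|}z^l,\qquad w(z)=-\varepsilon\log(1-rz)=\sum_{l\ge1}w_lz^l,$$

where $w_l=\varepsilon r^l/l$. Then $|\operatorname{Im}w|\le\pi\varepsilon/2$ and $-\varepsilon\log2\le\operatorname{Re}w\le1$. Let $G_{jk}=\Psi_r(z_j/z_k)/m$ and $W=\operatorname{diag}(w(z_j))$.

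*Step 1: the spectral radius of $G+W$ is at most $1+o(1)$.* In the Fourier basis $\chi_k=(z_j^k)_j$, indexed modulo $m$ with $|k|\le m/2$,

$$G\chi_k=\hat g_k\chi_k,\qquad\hat g_k=\sum_{l\equiv k}r^{|l|}=r^{|k|}+o(1),\qquad W\chi_k=\sum_{l\ge1}w_l\chi_{k+l}.$$

Call $\{|k|\le\delta^{-3/2}\}$ the window. Define positive weights $f_k$ on $\mathbb Z_m$ by $f_{k+1}=\delta f_k$ for $k$ in the window and $f_{k+1}=\varrho f_k$ otherwise. Periodicity determines $\varrho>1$ and gives $\log\varrho=O(\delta^{3/2}\log(1/\delta))$. Hence $\varrho\le1+\delta/2$ and

$$\sum_{l\ge1}w_l\varrho^l=-\varepsilon\log(1-r\varrho)\le\varepsilon\log(2/\delta)=1+o(1).$$

Give the vector $\sum_ka_k\chi_k$ the norm $\sum_k|a_k|f_k$. The induced norm of $G+W$ is at most

$$\max_k\Big(\hat g_k+\sum_{l\ge1}w_l\,f_{k+l}/f_k\Big).$$

In the window, $\hat g_k\le1+o(1)$ and $f_{k+l}/f_k\le\delta\varrho^l$. Outside it, $\hat g_k=o(1)$ and $f_{k+l}/f_k\le\varrho^l$. Both cases give at most $1+o(1)$.

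*Step 2: the graph.* Put $\zeta=|1-z|/\delta$. The identity $|1-rz|^2=(1-r)^2+r|1-z|^2$ gives

$$\Psi_r=\frac{2+o(1)}{\delta(1+\zeta^2)},\qquad\Psi_{r^2}=\frac{4+o(1)}{\delta(4+\zeta^2)},\qquad\operatorname{Re}w=1-\tfrac\varepsilon2\log(1+r\zeta^2).\tag{5}$$

Both kernels are at least $\delta/2$. Moreover,

$$\sum_kG_{jk}\Psi_r(z_k)=\sum_{l\equiv l'}r^{|l|+|l'|}z_j^l=(1+o(1))\Psi_{r^2}(z_j),\tag{6}$$

because the terms with $l\ne l'$ have $|l|+|l'|\ge m$ and contribute $O(\delta^{-2}r^{m/2})=o(\delta)$.

Take $\nu_j=\lceil\delta^{-3}\Psi_r(z_j)^2\rceil$ nodes of type $j$, and let $\psi_j=\sqrt{\nu_j}=(1+o(1))\delta^{-3/2}\Psi_r(z_j)$. By (6) at $j=0$, the number of nodes is $\nu=(1+o(1))m\delta^{-4}$.

Join a node $a$ of type $j$ and a node $b$ of type $k$ with gain $g_{ab}=G_{jk}/(\psi_j\psi_k)$. By (5) and $|1-z_j/z_k|\le|1-z_j|+|1-z_k|$,

$$\nu g_{ab}\ge(1-o(1))\frac{(1+\zeta_j^2)(1+\zeta_k^2)}{2(1+(\zeta_j+\zeta_k)^2)}\ge\frac14-o(1).$$

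The degree of a node of type $j$, including its self-gain, is

$$\sigma_j=\frac{(G\psi)_j}{\psi_j}=\frac{2(1+\zeta_j^2)}{4+\zeta_j^2}+o(1)\le3.$$

*Step 3: the diagonal.* For a node $a$ of type $j$, set

$$d_a+\mathrm i\omega_a=\sigma_j+w(z_j)-\tfrac54.$$

If $\zeta_j\le3$, then $\sigma_j\ge\frac12-o(1)$ and $\operatorname{Re}w(z_j)=1-o(1)$. If $\zeta_j>3$, then $\sigma_j\ge\frac32$ and $\operatorname{Re}w(z_j)\ge-o(1)$. Thus $\frac14-o(1)\le d_a\le\frac74+o(1)$. The $\omega_a$ are not all equal, since $w(z_0)$ is real and $w(z_1)$ is not.

The matrix $-L_0+\operatorname{diag}(d_a+\mathrm i\omega_a)$ has two complementary invariant subspaces. On vectors that sum to zero over each type, it multiplies the entries of type $j$ by $w(z_j)-\frac54$, which has negative real part. On vectors with the constant value $v_j/\psi_j$ on type $j$, it acts on $v$ as $G+W-\frac54I$, which is Hurwitz by Step 1. ∎

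### B. Stabilization of twisted states

We use the following observation twice.

(∗) If the Hermitian part of a matrix is negative semidefinite, then its kernel contains every eigenvector of the matrix whose eigenvalue has nonnegative real part.

Let $q=2$ if $n$ is even and $q=6$ if $n$ is odd, and put $\alpha=2\pi/q$. The agents are the pairs $(a,l)$, where $a$ is a node from Lemma 10 and $l\in\mathbb Z_q$. Choose $\delta$ so that $N=q\nu\in[N_*/2,N_*]$. Place agent $(a,l)$ at

$$x_l=(\cos l\alpha,\sin l\alpha,0,\dots,0).$$

This configuration is balanced. With $\kappa=1/20$, each gain is the sum of the applicable terms below:

- $\kappa/N$ between any two agents;
- $g_{ab}-\kappa/\nu>0$ between $(a,l)$ and $(b,l)$;
- $(d_a-\kappa)/(2-2\cos\alpha)>0$ between $(a,l)$ and each of $(a,l\pm1)$, counted twice if $q=2$.

The degrees are at most $\kappa+3+4\le8$.

Let $\mathcal W$ be the orthogonal complement of the span of the $x_l$. Its dimension is even and positive. Choose a skew-symmetric $J$ with $J^2=-I$ on $\mathcal W$ and $J=0$ on $\mathcal W^\perp$, and set $\Omega_{a,l}=\omega_aJ$. Then $\Omega_{a,l}x_l=0$, and the weighted sum of the neighbors of $(a,l)$ is parallel to $x_l$. So the configuration is an equilibrium, with or without the frequencies.

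*Variations in $\mathcal W$.* Identify $J$ with multiplication by $\mathrm i$. Let $D=\operatorname{diag}(d_a)$, let $\Pi$ be the orthogonal projection onto constant vectors, and let $L_1=L_0-\kappa(I-\Pi)$. This is the Laplacian of the positive gains $g_{ab}-\kappa/\nu$. A Fourier transform in $l$ splits (4), for each complex coordinate of $\mathcal W$, into the blocks

$$A_k=-L_1+\frac{\cos k\alpha-\cos\alpha}{1-\cos\alpha}(D-\kappa I)+\kappa\Pi\,1_{\{k=0\}}+\mathrm i\operatorname{diag}(\omega_a),\qquad k\in\mathbb Z_q.$$

The block $A_0$ is the Hurwitz matrix of Lemma 10. Without frequencies it is $-L_0+D$, whose Rayleigh quotient at $\mathbf 1$ is at least $1/5$.

For $k\ne0$, the Hermitian part of $A_k$ is at most $-L_1$, so its kernel contains only constant vectors. The vector $\mathbf 1$ is not an eigenvector, because $\operatorname{Im}A_k\mathbf 1=(\omega_a)$ is not constant. By (∗), $A_k$ is Hurwitz. For even $n$ there are no other variations.

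*Variations along the circle, for odd $n$.* Let $\tau_l=(-\sin l\alpha,\cos l\alpha,0,\dots,0)$. The variations $\vartheta_{a,l}\tau_l$ decouple from those in $\mathcal W$. Their Fourier blocks are

$$-L_1-(1-\cos k\alpha)(D-\kappa I)+\tfrac\kappa2\Pi\,1_{\{k=\pm1\}}.$$

Since $d_a>2\kappa$, these are negative definite for $k\ne0$. The block $k=0$ is negative semidefinite with a simple zero eigenvalue, which corresponds to the rotation $v_{a,l}=\tau_l$.

To remove this eigenvalue, fix a unit vector $y\in\mathcal W$ and add $t(-1)^l(y\tau_l^\top-\tau_ly^\top)$ to $\Omega_{a,l}$. The equilibrium is unchanged. The subspace

$$\mathcal Z=\{v_{a,l}=\vartheta_a\tau_l+(-1)^l\xi_a:\ \vartheta_a\in\mathbb R,\ \xi_a\in\mathcal W\}$$

is invariant under $B$ and $S$, and hence so is $\mathcal Z^\perp$. On $\mathcal Z^\perp$, the linearization is Hurwitz for $t=0$ and therefore for small $t$. On $\mathcal Z$, the matrix $B$ is negative semidefinite, with kernel spanned by $(\tau_l)$. For $t\neq0$ this vector is not an eigenvector of $A$, since its image is $(t(-1)^ly)$. By (∗), $A$ is Hurwitz for all sufficiently small $t\in(0,\varepsilon]$.

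In both cases $\|\Omega\|_\infty\le(\pi/2+1)\varepsilon$ and $\log N=(7+o(1))/\varepsilon$, so $\|\Omega\|_\infty\le20/\log N$. This proves Theorem 4. ∎

### C. An isotropic network on the 2-sphere

Integrals over $\mathcal S^2$ use the uniform probability measure. Let $t$ be a large integer and define

$$\kappa(\cos\theta)=a_t\Big(\frac{\sin(t\theta/2)}{\sin(\theta/2)}\Big)^8,$$

with $a_t$ chosen so that $\int\kappa(\langle x,y\rangle)\,dy=1$. This is a nonnegative polynomial in $\cos\theta$ of degree less than $4t$. The ratio of sines has modulus at most $C\min(t,1/\theta)$, and it is at least $ct$ for $\theta\le1/t$. Integration gives

$$\mu_j:=\int\kappa(\langle x,y\rangle)(1-\langle x,y\rangle)^j\,dy=\Theta(t^{-2j}),\qquad j=1,2.$$

By [16], for every $s\ge1$ and every $m\ge Cs^2$, there are $m$ points on $\mathcal S^2$ over which each polynomial of degree at most $s$ has average equal to its integral. Take $s=8t$ and adjoin the antipodes. This gives an antipodally symmetric multiset $\mathcal X$ of $m=\Theta(t^2)$ *sites*. Functions on $\mathcal X$ carry the inner product $\frac1m\sum_x\langle f(x),f'(x)\rangle$. Spherical harmonics of degree at most $4t$ have the same inner products on $\mathcal X$ as on $\mathcal S^2$.

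Let $(\mathcal Kf)(x)=\frac1m\sum_y\kappa(\langle x,y\rangle)f(y)$. By the Funk–Hecke formula, $\mathcal K$ acts on harmonics of degree $\ell\le4t$ as

$$\kappa_\ell=\int\kappa(\langle x,y\rangle)\,\mathsf P_\ell(\langle x,y\rangle)\,dy,$$

where $\mathsf P_\ell$ is the Legendre polynomial. It vanishes on the orthogonal complement of these harmonics. In particular,

$$\kappa_0=1,\qquad\kappa_1=1-\mu_1,\qquad\kappa_2=1-3\mu_1+\tfrac32\mu_2.$$

With $e=1-\cos\theta$, we have $\mathsf P_\ell(\cos\theta)\le1-2e+8e^2$ for all $\ell\ge2$. For $\ell=2,3$ this follows by expansion. For $\ell\ge4$, Laplace's integral gives

$$|\mathsf P_\ell(\cos\theta)|\le\frac1\pi\int_0^\pi(1-\sin^2\theta\sin^2\varphi)^2d\varphi=1-\sin^2\theta+\tfrac38\sin^4\theta\le1-2e+\tfrac52e^2.$$

For large $t$, therefore, $\mathcal K\preceq(\kappa_1-\mu_1/2)I$ on the orthogonal complement of the harmonics of degrees $0$ and $1$.

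On tangent fields, define $(B_0v)(x)=P_x(\mathcal Kv)(x)-\kappa_1v(x)$. Consider the six-dimensional space

$$\mathcal H=\{x\mapsto P_xa+x\times b:\ a,b\in\mathbb R^3\}.$$

**Lemma 11.** *For large $t$, the space $\mathcal H$ is invariant under $B_0$, with $\|B_0|_{\mathcal H}\|\le\mu_2/2$. On $\mathcal H^\perp$ we have $B_0\preceq-(\mu_1/5)I$.*

*Proof:* The field $x\times b$ has degree one, so $B_0$ annihilates it. The decomposition $P_xa=\frac23a-(\langle a,x\rangle x-\frac13a)$ into degrees $0$ and $2$ shows that $P_xa$ is an eigenvector with eigenvalue $\frac23+\frac13\kappa_2-\kappa_1=\mu_2/2$.

A tangent field $v\perp\mathcal H$ has mean zero. Write its component of degree one as $v_1(x)=Zx$. Orthogonality to $x\times b$ and to $x$ makes $Z$ symmetric and traceless. Since $\int\|Zx\|^2=\frac13\operatorname{tr}Z^2$ and $\int(x^\top Zx)^2=\frac2{15}\operatorname{tr}Z^2$, the tangential part $Pv_1$ satisfies $\|Pv_1\|^2=\frac35\|v_1\|^2$. From $\|v_1\|^2=\langle v,Pv_1\rangle$ we get $\|v_1\|^2\le\frac35\|v\|^2$. Thus

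$$\langle v,B_0v\rangle\le-\tfrac{\mu_1}2\|v-v_1\|^2\le-\tfrac{\mu_1}5\|v\|^2.\qquad∎$$

### D. Stabilization of the six slow modes

We first choose three functions $g,\nu,\omega$, none of which depends on $t$.

*Extra gains.* Let $x_\pm=(\frac{\sqrt3}2,\pm\frac12,0)$ and $\mathbf e_1=(1,0,0)$. Then $\langle P_{x_+}\mathbf e_1,P_{x_-}\mathbf e_1\rangle=-\frac18$. Choose a continuous symmetric kernel $g(x,y)\ge0$, even in each variable, that is concentrated near $(x_+,x_-)$ and its images under these symmetries. Then the symmetric matrix

$$Q=\iint g(x,y)P_xP_y\,dx\,dy$$

has $Q_{11}<0$.

*Multiplicities.* Let $\nu(x)$ equal an integer $\nu_0$ on two equal caps centered at $\pm\mathbf e_1$, and $1$ elsewhere. Then $M=\int\nu(x)P_x\,dx=\operatorname{diag}(M_1,M_2,M_2)$. Taking the caps small and then $\nu_0$ large makes $M_1/M_2$ as small as we wish. We fix them so that $\tilde Q=M^{-1/2}QM^{-1/2}$ has negative trace.

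*Frequencies.* Take an orthonormal basis in which the diagonal entries of $\tilde Q$ are equal, and let $\tilde T=\tau\operatorname{diag}(1,2,3)$ in that basis. By first-order perturbation of simple eigenvalues,

$$F=\begin{pmatrix}\tilde Q&-\tilde T\\\tilde T&0\end{pmatrix}$$

has eigenvalues $\pm\mathrm ik\tau+\frac16\operatorname{tr}\tilde Q+O(1/\tau)$, $k=1,2,3$. Fix $\tau$ so large that $F$ is Hurwitz. There is a quadratic form $\omega$ with

$$T:=\int\nu(x)\omega(x)P_x\,dx=M^{1/2}\tilde TM^{1/2}.$$

Indeed, $\omega\mapsto T$ is a linear map between six-dimensional spaces, and it is injective: $T=0$ gives successively $\int\nu\omega=0$, $\int\nu\omega xx^\top=0$ and $\int\nu\omega^2=0$.

*The network.* Let $\delta=\Gamma\mu_2$, where the constant $\Gamma\ge1$ is fixed below. Place $\nu(x)$ agents at each site $x$. Join agents at sites $x$ and $y$ with gain

$$\frac{\kappa(\langle x,y\rangle)+\delta g(x,y)}{m\,\nu(x)\nu(y)}.$$

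Give each agent at $x$ the frequency matrix $\delta\omega(x)J_x$, where $J_xv=x\times v$.

The configuration is balanced, since $\nu$ is even. Since $g$ is even, the weighted sum of the neighbors of an agent at $x$, including itself, is $\kappa_1x/\nu(x)$. Together with $J_xx=0$, this shows that the configuration is an equilibrium.

We have $N=\Theta(t^2)$ and $\|\Omega\|_\infty\le C\Gamma t^{-4}$, and the degrees are at most $1+C\delta$. To bound $\lambda$ from below we may drop $g$. The Laplacian then acts as multiplication by $1/\nu$ on functions that sum to zero at each site, and as $\nu^{-1}(I-\mathcal K)$ on functions that are constant at each site. Hence $\lambda\ge\mu_1/\nu_0\ge c/N$, and the graph is connected.

*Stability.* On variations that sum to zero at each site, $A$ acts sitewise as $-\kappa_1/\nu(x)+\delta\omega(x)J_x$, which is Hurwitz. On variations that are constant at each site,

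$$A=\nu^{-1}(B_0+\delta B_1)+\delta\omega J,\qquad(B_1v)(x)=\tfrac1m\sum_yg(x,y)P_xv(y).$$

Split $B_0=B'+B''$, where $B'$ vanishes on $\mathcal H$ and $B''$ vanishes on $\mathcal H^\perp$. Then

$$A/\delta=\delta^{-1}\nu^{-1}B'+E,\qquad E=\nu^{-1}B_1+\omega J+\delta^{-1}\nu^{-1}B''.$$

Use the inner product weighted by $\nu$, with norm $\|\cdot\|_\nu$. By Lemma 11, $\nu^{-1}B'$ is self-adjoint with kernel $\mathcal H$, and its other eigenvalues are at most $-\mu_1/(5\nu_0)$. Also $\|E\|_\nu\le C$, and the last term of $E$ has norm $O(1/\Gamma)$.

We compute the compression of $E$ to $\mathcal H$. Averages over $\mathcal X$ converge weakly to the uniform measure as $t\to\infty$, and the boundaries of the caps are null sets. So the sums involved converge to the corresponding integrals. Terms that are odd in $x$ or $y$ vanish, and $J_x(P_xa+x\times b)=x\times a-P_xb$. The compression of $\nu^{-1}B_1+\omega J$ therefore tends to the system

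$$M\dot a=Qa-Tb,\qquad M\dot b=Ta.$$

In the coordinates $\zeta=(M^{1/2}a,M^{1/2}b)$, the compression of $E$ is thus $F'=F+o(1)+O(1/\Gamma)$.

Let $R\succ0$ solve $RF+F^\top R=-2I$. Fix $\Gamma$ so that $RF'+F'^\top R\preceq-I$ for all large $t$. Split $v$ into its part in $\mathcal H$, with coordinates $\zeta$, and its $\nu$-orthogonal part $v^\perp$. Along $\dot v=Av/\delta$, the derivative of $\zeta^\top R\zeta+\|v^\perp\|_\nu^2$ is at most

$$-\|\zeta\|^2+C\|\zeta\|\,\|v^\perp\|_\nu-\Big(\frac{2\mu_1}{5\nu_0\delta}-C\Big)\|v^\perp\|_\nu^2.$$

This is negative definite for large $t$, because $\mu_1/\delta=\Theta(t^2)$. Hence $A$ is Hurwitz. Choosing $t$ so that $N\in[cN_*,N_*]$ proves Theorem 5. ∎

### E. Matrix perturbation theory

From now on, $x$ is an equilibrium that is not exponentially unstable, $2\le p<\infty$, and $b=4p\|\Omega\|_p$.

**Lemma 12.** *Let $M_i\in\mathbb R^{(n+1)\times(n+1)}$ satisfy $x_i^\top M_i=0$, and let $y_i\perp x_i$. Put*

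$$U_{ij}=2\langle M_i,M_j\rangle-c_{ij}(\|M_i\|_F^2+\|M_j\|_F^2),\qquad Y_{ij}=\langle y_i,x_j\rangle+\langle y_j,x_i\rangle.$$

*Then*

$$\sum_{\{i,j\}}k_{ij}U_{ij}\le(n+1)\,b\sum_i\|M_i\|^2,\qquad\sum_{\{i,j\}}k_{ij}Y_{ij}\le\sum_i\|\Omega_i\|\,\|y_i\|.$$

*Proof:* For the second inequality, take the inner product of the $i$th equilibrium equation with $y_i$ and sum over $i$.

For the first, we recall a form of Matsaev's inequality [11] with its classical proof by squaring. If $Z=X+\mathrm iY$ is strictly upper triangular, $X$ and $Y$ are Hermitian, and $q\ge2$ is a power of two, then

$$\|X\|_{(q)}\le(q-1)\|Y\|_{(q)}.\tag{7}$$

For $q=2$ this follows from $\operatorname{tr}Z^2=0$. Applying (7) to $Z^2=(X^2-Y^2)+\mathrm i(XY+YX)$ gives

$$\|X\|_{(2q)}^2\le\|Y\|_{(2q)}^2+2(q-1)\|X\|_{(2q)}\|Y\|_{(2q)},$$

which implies (7) for $2q$.

Take a power of two $q\in[p,2p)$. In a Schur basis, $A=\Lambda+Z$, with $\Lambda$ diagonal and $Z$ as above. Then $B=\operatorname{Re}\Lambda+X\preceq X$. The matrix $\mathrm iY$ is the off-diagonal part of $S$, so $\|Y\|_{(q)}\le2\|S\|_{(q)}$. Since $\|S\|_{(q)}\le(n+1)^{1/q}\|\Omega\|_p$, we obtain $\|X\|_{(q)}\le(n+1)^{1/q}b$.

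Stack the $M_i$ into a matrix $M$ with $n+1$ tangent columns. By (4) and Hölder's inequality,

$$\sum_{\{i,j\}}k_{ij}U_{ij}=\operatorname{tr}M^\top BM\le\|X\|_{(q)}(n+1)^{1-1/q}\|M\|^2.$$

Finally, $\|M\|^2\le\sum_i\|M_i\|^2$. ∎

For a fixed edge, we write $e=1-c_{ij}=\frac12\|x_i-x_j\|^2$. The choice $M_i=P_i$ is the trace test of [3], [1], and gives

$$U_{ij}=2e(n-2+e).\tag{8}$$

We write the centroid as $\frac1N\sum_ix_i=Ru$, with $R\ge0$ and $u\in\mathcal S^n$.

### F. Spheres of dimension at least three

The hypothesis of Theorem 6(i) gives $b\le\lambda/2500$. By (8), (2) and Lemma 12,

$$(n-2)\lambda N(1-R^2)\le(n+1)bN.$$

Hence $1-R\le4b/\lambda<1/32$. The numbers $s_i=1-\langle x_i,u\rangle\in[0,2]$ have mean $1-R$, so at most $N/2$ of them exceed $1/16$.

*Variations that vanish in a cap.* For $r\in[\frac1{16},\frac18]$, put

$$\eta_i=(s_i-r)_+,\qquad\gamma_i=\eta_i/s_i,\qquad g_i=\tfrac98\eta_i+\gamma_i,\qquad\xi_i=\gamma_i(x_i-u),$$

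with $\gamma_i=0$ if $s_i=0$. We apply Lemma 12 with

$$M_i=\eta_iI-\xi_ix_i^\top,\qquad y_i=g_iP_iu.$$

Since $\langle\xi_i,x_i\rangle=\eta_i$, we have $x_i^\top M_i=0$ and $M_iM_i^\top=\eta_i^2P_i+(P_i\xi_i)(P_i\xi_i)^\top$. If $\eta_i>0$ then $s_i>1/16$, and so

$$\|M_i\|^2=\|\xi_i\|^2=2s_i\gamma_i^2\le32\eta_i^2,\qquad\|y_i\|\le\tfrac98\eta_i+\gamma_i\sqrt{2s_i}\le7\eta_i.\tag{9}$$

*An inequality on each edge.* Write $\Delta f=f_i-f_j$. Direct calculation gives

$$\langle M_i,M_j\rangle=(n-1)\eta_i\eta_j+c_{ij}\langle\xi_i,\xi_j\rangle,\qquad\|\Delta\xi\|^2=2\Delta\gamma\,\Delta\eta+2e\gamma_i\gamma_j.$$

Since $c_{ij}/(n-1)\le\frac12$,

$$\begin{aligned}\frac{U_{ij}}{n-1}&=e(\eta_i^2+\eta_j^2)-(\Delta\eta)^2-\frac{c_{ij}}{n-1}\|\Delta\xi\|^2\\&\ge e(\eta_i^2+\eta_j^2)-(\Delta\eta)^2-\Delta\gamma\,\Delta\eta-\tfrac e2(\gamma_i^2+\gamma_j^2).\end{aligned}$$

Also,

$$Y_{ij}=\Delta g\,\Delta s+e\,[g_i(1-s_i)+g_j(1-s_j)].$$

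As functions of $s$, both $g$ and $\eta$ are nondecreasing and $\eta$ is 1-Lipschitz. Thus $\Delta g\,\Delta s\ge\Delta g\,\Delta\eta=\frac98(\Delta\eta)^2+\Delta\gamma\,\Delta\eta$. Adding the two estimates,

$$\frac{U_{ij}}{n-1}+Y_{ij}\ge\tfrac18(\Delta\eta)^2+e(h_i+h_j),\qquad h=\eta^2-\tfrac12\gamma^2+g(1-s).\tag{10}$$

If $s\le r$, then $h=0$. Otherwise

$$h/\gamma=1-\tfrac12\gamma-rs+\tfrac18s(1-s)\ge\tfrac12-\tfrac14-\tfrac14=0.$$

*Growing the cap.* Let $\Phi(r)=\sum_i\eta_i^2$, so that $\Phi'=-2\sum_i\eta_i$. The vector $\eta$ is supported on at most $N/2$ agents, so (2) gives $\sum k_{ij}(\Delta\eta)^2\ge\lambda\Phi/2$. Combining this with (9), (10) and Lemma 12,

$$\tfrac\lambda{16}\Phi\le64b\,\Phi+7\sum_i\|\Omega_i\|\eta_i.$$

Here $64b\le\lambda/32$ and $224\|\Omega\|_p/\lambda\le1/(8p)$. Hölder's inequality and interpolation between $\ell^1$ and $\ell^2$ give

$$\Phi\le\frac1{8p}\Big(\sum_i\eta_i\Big)^{1-2/p}\Phi^{1/p}.\tag{11}$$

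We claim that $\Phi(\frac18)\le(8p)^{-2}$. For $p=2$ this is immediate from (11). If $p>2$ and $\Phi(\frac18)>0$, then (11) can be written as

$$\frac d{dr}\Phi^{-1/(p-2)}\ge\frac2{p-2}(8p)^{p/(p-2)}.$$

Integration over $[\frac1{16},\frac18]$ gives $\Phi(\frac18)^{-1/(p-2)}\ge(8p)^{2/(p-2)}$, which is the claim. It follows that $s_i\le\frac18+\frac1{16}$ for every $i$. This proves Theorem 6(i). ∎

### G. The 2-sphere

Let $n=2$ and suppose that $x$ is dispersed. Put $V=N(1-R^2)=\sum_i\|x_i-Ru\|^2$. Since $\sum_i(1-\langle x_i,u\rangle)=N(1-R)\le V$, at most $V$ agents lie in the hemisphere $\langle\cdot,u\rangle\le0$. At least one does, so $V\ge1$.

*A function that detects the gaps.* There is an absolute $c_1\in(0,1]$ such that, for $0<h\le1$, a hemisphere contains at least $c_1h^{-2}$ disjoint open discs of radius $h$. Take $h^2=c_1/(2V)$. Then at least $c_1h^{-2}/2$ of the discs contain no agent.

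Put a smooth bump of scale $h$ in each empty disc. Let $f$ be $1$ minus the multiple of their sum that has mean $1$. The empty discs have total area at least $c$, so this multiple is bounded. Thus

$$\int f=0,\qquad f(x_i)=1\ \text{for all }i,\qquad\|f\|_{C^k}\le Ch^{-k}\quad(k=0,1,2).$$

Let $\phi$ be the mean-zero solution of $\Delta_{\mathcal S^2}\phi=f$. The Schauder estimates $\|\phi\|_{C^{k+2,1/2}}\le C\|f\|_{C^{k,1/2}}\le Ch^{-k-1/2}$ for $k=0,1$, and interpolation [18], give

$$\|\phi\|_{C^3}\le C\|\phi\|_{C^{2,1/2}}^{1/2}\|\phi\|_{C^{3,1/2}}^{1/2}\le C/h.$$

Let $H(x)$ be the traceless part of the Riemannian Hessian of $\phi$, viewed as a symmetric $3\times3$ matrix with $H(x)x=0$. Both its norm and its Lipschitz constant are at most $C/h$. With $H_i=H(x_i)$ and $0<t\le h^2$, we apply Lemma 12 to

$$M_i=P_i+tH_i,\qquad y_i=-4t\operatorname{grad}\phi(x_i).$$

These satisfy $\|M_i\|\le C$ and $\|y_i\|\le C$.

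*An inequality on each edge.* Let $\theta$ be the angle between $x_i$ and $x_j$, so that $\theta^2=\Theta(e)$. Let $\varphi$ be the restriction of $\phi$ to a shortest unit-speed geodesic from $x_i$ to $x_j$. Because $f(x_i)=f(x_j)=1$,

$$x_j^\top H_ix_j+x_i^\top H_jx_i=\sin^2\theta\,(\varphi''(0)+\varphi''(\theta)-1).$$

Using (8) and $\operatorname{tr}H_i=0$, we obtain

$$\begin{aligned}U_{ij}&\ge2e^2-2t\sin^2\theta\,(\varphi''(0)+\varphi''(\theta)-1)-t^2\|H_i-H_j\|_F^2,\\Y_{ij}&=4t\sin\theta\,(\varphi'(\theta)-\varphi'(0))=2t\sin^2\theta\,(\varphi''(0)+\varphi''(\theta))+O(t\theta^3/h).\end{aligned}$$

The second derivatives cancel in the sum. Since $2\sin^2\theta=4e+O(\theta^3)$,

$$U_{ij}+Y_{ij}\ge2e^2+4te-C\frac th\,e^{3/2}-C\frac{t^2}{h^2}\,e\ge4te-C\frac{t^2}{h^2}\,e,$$

where the last step is the inequality of arithmetic and geometric means. Choose $t=c_2h^2$ with a small absolute $c_2$. Then $U_{ij}+Y_{ij}\ge2te=t\|x_i-x_j\|^2$.

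Summing over the edges and using (2) and Lemma 12,

$$\tfrac12c_1c_2\lambda=t\lambda V\le CN(b+\|\Omega\|_\infty)\le CNp\|\Omega\|_p.$$

A dispersed equilibrium that is not exponentially unstable therefore requires $\|\Omega\|_p\ge c\lambda/(pN)$. Decreasing $c$ proves Theorem 6(ii). ∎
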